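# Negative Selection Classifiers Without Storing Detectors: A Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A negative selection algorithm draws random detectors that avoid the training data and thereby fixes a classifier. Known methods avoid the cost of drawing exponentially many detectors, but they do not produce this classifier. We ask whether it can be evaluated *statelessly*, by processes that share read-only random bits and remember nothing about earlier inputs.

For r-chunk and r-contiguous detectors it can. Each string is classified in polynomial time, for any number of detectors, and the labeling of the entire universe is exponentially close in distribution to the true one. If one-way functions exist, a short key can replace the random bits. For a fixed family of r-element windows over a large alphabet, we prove that the matching detectors can be reported efficiently and statelessly if, and only if, the family has treewidth r − 1. We also prove unconditional exponential lower bounds for computing just the labels of circular r-contiguous, r-distributed, monomial and monotone monomial detectors.

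**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory

**Keywords:** Artificial Immune Systems, Negative Selection, Huge Random Objects, Treewidth

## 1. INTRODUCTION

The T cells of an animal are a random sample from a vast space of receptors, purged of those that react to the animal's own tissue. Two individuals hold different samples and therefore have different blind spots. Negative selection algorithms [6] imitate this design. They draw $n$ random *detectors* that match no string of a self-set $S$, and they flag every string that one of these detectors matches.

Useful values of $n$ are often exponential in the string length. Liśkiewicz and Textor [15] showed that the detectors need not be generated: one can count detectors, compute the probability that a string would be flagged, and toss a coin. Each label then has the right distribution. The labels are independent, however, whereas those of a real detector set are strongly correlated. The procedure does not give us an individual, with its own fixed blind spots, that could be installed on many machines.

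Later work gave linear-time classification when *all* detectors are used [5], approximation schemes based on sampling [21], and automata that represent detector sets [22, 20]. Schröder, Wortel and Textor [20] note that just two kinds of detector sets have been well explored: explicitly sampled ones, and maximal ones, which compress well. A large random set is incompressible. We ask whether its classifier can be evaluated efficiently all the same, with no storage and no communication between evaluations. To our knowledge this question is new.

We use the framework of *huge random objects* due to Goldreich, Goldwasser and Nussboim [9]. Drawing the $j$-th detector on demand is easy. The difficulty is the reverse lookup from a string to the detectors that match it. For sparse random graphs, which need two directions of lookup, there are implementations for a bounded number of queries [17] and implementations that keep state [2]. An r-contiguous detector must be found from each of many overlapping windows, and we allow neither state nor a bound on the number of queries. Our contributions are as follows:

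- We implement the r-chunk and r-contiguous classifiers statelessly in polynomial time, for every self-set and every $n$ (Section 3). The main tool gives access to exponentially many independent random strings with lookup by substring.

- We determine which window structures allow such lookup. For a fixed family of $r$-element windows over a large alphabet, it takes polynomial time if the treewidth is $r-1$ (Section 3.3) and exponential time otherwise (Section 4.2). In particular, r-contiguous detectors become intractable when their windows may wrap around.

- We rule out the remaining three detector types of [15], even against tests that see only polynomially many labels (Section 4.3). Here we adapt an argument of Garg, Gunn and Wang [7] about pseudorandom codes.

All lower bounds hold for $S=\emptyset$, where the probability of flagging a given string is easy to compute. They are therefore unrelated to the $\#\mathcal P$-hardness results of [15].

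## 2. BASIC TERMS AND DEFINITIONS

### 2.1 Strings and detectors

Let $\Sigma$ be an alphabet with at least two symbols, and let $[L]=\{1,\dots,L\}$. The restriction of $d\in\Sigma^L$ to $W\subseteq[L]$ is written $d_W$. For a self-set $S\subseteq\Sigma^L$, let $D(S)$ be the set of detectors that match no string in $S$. We assume $D(S)\ne\emptyset$.

*Definition 1.* Let $\mathcal W$ be a family of $r$-element sets, called *windows*, whose union is $[L]$. A *window detector* $d\in\Sigma^L$ matches $m\in\Sigma^L$ if $d_W=m_W$ for some $W\in\mathcal W$. We write $N=|\Sigma|^r$.

Intervals give the *r-contiguous* detectors, cyclic intervals the *circular r-contiguous* detectors, and all $r$-element sets the *r-distributed* detectors. A *chunk* is a pair $(W,u)$ of an interval $W$ of length $r$ and a string $u\in\Sigma^W$. As an *r-chunk detector*, it matches the strings that contain it, i.e., those with $m_W=u$. A *monomial* matches its satisfying assignments, and it is *monotone* if it has no negated variable.

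### 2.2 Treewidth

The *window graph* joins two positions if some window contains both. By the treewidth of $\mathcal W$ we mean that of this graph. It is at least $r-1$.

A *window tree* is a sequence $W_1,\dots,W_{L-r+1}$ of $r$-element subsets of $[L]$ in which each $W_i$ with $i>1$ arises from an earlier set, its *parent*, by replacing one position with a position not used before. The intervals of length $r$ are an example. We use two standard characterizations of treewidth.

**(T1)** If $\mathcal W$ has treewidth $r-1$, then some window tree contains all its windows. Indeed, the window graph is a spanning subgraph of an $(r-1)$-tree [3], whose $r$-cliques form a window tree.

**(T2)** If $\mathcal W$ has treewidth at least $r$, then every ordering of $[L]$ contains a position $v$ with the following property. The component of $v$ in the subgraph induced by $v$ and the later positions has at least $r$ neighbors among the earlier positions. This is the characterization by elimination orderings [4].

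### 2.3 Stateless implementations

*Definition 2.* Draw $d_1,\dots,d_n$ independently and uniformly from $D(S)$. The *sampled classifier* maps $m\in\Sigma^L$ to $+$ if some $d_j$ matches $m$, and to $-$ otherwise. The *reporting classifier* maps $m$ to the set of those $d_j$ that match it.

The former is the function computed by algorithm SamplingNegativeSelection of [15].

*Definition 3.* A *table* is a read-only array of independent fair bits, called *cells*, which are addressed by binary strings. A *stateless implementation* is a deterministic algorithm that receives the instance and one string $m$, probes cells, and returns an answer for $m$. Each table thus defines a function on $\Sigma^L$. The *error* is the total variation distance between this random function and the classifier to be implemented.

The error concerns all $|\Sigma|^L$ answers jointly, so it covers any number of adaptively chosen inputs. An implementation with $q$ probes is a decision forest of depth $q$, as in the study of sampling complexity [23].

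Our constructions refer to at most exponentially many random choices from simple distributions. Each choice has its own polynomial-size block of cells. This makes the total rounding error exponentially small, and we do not mention it again.

## 3. TRACTABLE DETECTOR TYPES

### 3.1 Random strings with lookup

**Theorem 1.** *Given a window tree and integers $n,\kappa$, one can define strings $d_1,\dots,d_n\in\Sigma^L$ from the table such that:*

1. *their joint distribution is within $2^{-\kappa}$ of uniform;*
2. *for every table, window $W$ and $u\in\Sigma^W$, all pairs $(j,d_j)$ with $(d_j)_W=u$ can be listed in time polynomial in $L$, $|\Sigma|$, $\kappa$ and $\lceil n/N\rceil$.*

We first build networks of permutations, similar to the Thorp shuffle [16]. The strings they define can be looked up, but they are not independent. We then remove the dependence with a Metropolis-type rule [11]. The rule for $d_j$ consults only the strings *offered* to earlier indices, and never their final choices, so it needs no recursion.

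PROOF. Split the indices into groups of size at most $\lceil N/(6L|\Sigma|)\rceil$. There are polynomially many groups. We give each its own part of the table and search them all. It thus suffices to treat one group $\{1,\dots,g\}$, where

$$(g-1)\,L|\Sigma|/N\le 1/6. \tag{1}$$

For $i>1$, let $J_i$ be the intersection of $W_i$ with its parent. A *wiring* consists of a uniformly random bijection $\pi:[N]\to\Sigma^{W_1}$ and independent uniform permutations $\sigma_{i,a}$ of $\Sigma$, one for each $i>1$ and $a\in\Sigma^{J_i}$.

A wiring assigns a *candidate* $y(j)\in\Sigma^L$ to each $j\in[N]$. Put $\pi(j)$ on $W_1$. Then, for $i=2,3,\dots$, let $a$ be the string already placed on $J_i$. Fill the new position of $W_i$ by applying $\sigma_{i,a}$ to the symbol at the position it replaces.

Each step is a bijection between the values of a window and those of its parent. Hence, for every $W$ and $u$, exactly one index $j$ has $y(j)_W=u$. We find it by undoing the steps from $W$ back to $W_1$.

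Two strings *touch* if they agree on $W_1$ or on some $J_i$. Any string touches at most $L|\Sigma|$ candidates, and their indices can be listed by extending each $J_i$ to $W_i$ in all ways. A candidate touches at most $L(|\Sigma|-1)$ other candidates.

Take independent wirings $0,\dots,R$, where $R=\kappa+2+\lceil\log_2 n\rceil$, and denote their candidates by $y_t(j)$. A string is *$(t,j)$-free* if it touches none of $y_t(1),\dots,y_t(j-1)$. This can be tested in polynomial time. We define $d_j$ as the output of Detector$(j)$ in Figure 1. Since $d_j$ is one of $y_0(j),\dots,y_R(j)$, algorithm Find establishes part 2.

```
Detector(j).
1  x ← y_0(j)
2  for t = 1, ..., R do
3      if x and y_t(j) are both (t,j)-free then x ← y_t(j)
4  return x

Find(W, u).
1  for t = 0, ..., R do
2      j ← the index for which y_t(j) has value u on W
3      if j ≤ g and Detector(j) has value u on W then
4          add (j, Detector(j)) to the output set
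```

**Figure 1: Access to one group of strings, by index and by window.**

For part 1, fix $j$. Run lines 2–3 of Detector$(j)$ a second time with the same wirings, starting from an independent uniform string. Call the result $d^*$.

*Claim 1.* The string $d^*$ is uniform and independent of $d_1,\dots,d_{j-1}$.

*Proof.* Condition on $y_t(j')$ for all $t$ and all $j'<j$. This fixes $d_1,\dots,d_{j-1}$ and the sets of $(t,j)$-free strings. The candidates $y_t(j)$ remain independent for different $t$.

Let $x$ be $(t,j)$-free. No earlier index of wiring $t$ has used the value $x_{W_1}$ or evaluated any of the permutations $\sigma_{i,x_{J_i}}$. Therefore

$$\Pr[y_t(j)=x]=\frac{|\Sigma|^{-(L-r)}}{N-j+1},$$

which does not depend on $x$. So line 3 has a symmetric transition matrix and preserves the uniform distribution.

*Claim 2.* $\Pr[d_j\ne d^*]\le2^{-R}$.

*Proof.* This time, condition on the start of the second run and on wirings $0,\dots,t-1$. The current strings of both runs are then fixed. Each $y_t(j')$ is uniform, so by (1) each current string fails to be $(t,j)$-free with probability at most $1/6$.

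Given $y_t(j)$ and the set of all candidates of wiring $t$, each $y_t(j')$ with $j'<j$ is uniform among the other $N-1$ candidates. So $y_t(j)$ fails to be free with probability at most $(g-1)L(|\Sigma|-1)/(N-1)\le1/6$.

With probability at least $1/2$ all three strings are free. Both runs then move to $y_t(j)$ and stay together afterwards. This proves the claim.

Applying the claims to each index in turn bounds the distance from the uniform distribution, over all groups, by $n2^{-R}\le2^{-\kappa-2}$.

It remains to realize $\pi$. The strings $d_j$ depend on it only through $\pi(1),\dots,\pi(g)$, and $g\le N/2$. We use the swap-or-not shuffle. With $\ell$ rounds, it and its inverse can be evaluated from the table in time polynomial in $\ell$ and $\log N$. The images of any fixed $g\le N/2$ points are within $N^{3/2}(3/4)^{\ell/2}$ of their distribution under a uniform permutation [12, Theorem 3]. Polynomially many rounds therefore add at most $2^{-\kappa-2}$ to the total error. □

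The theorem has uses outside immunology. Write a point $(x,y)$ of the $2^b\times2^b$ grid as $x_b\dots x_1y_1\dots y_b$, with the most significant bits in the middle. Every axis-parallel rectangle splits into $O(b^2)$ dyadic ones, and each of these prescribes a substring. Taking $r=\lceil\log_2n\rceil\le 2b$ gives stateless range reporting for $n$ independent random points. The time is $\mathrm{poly}(b,\kappa)$ times one plus the expected number of points in the rectangle.

### 3.2 The r-chunk and r-contiguous detectors

**Theorem 2.** *For r-chunk and r-contiguous detectors, the sampled classifier has a stateless implementation with error $2^{-\kappa}$ and worst-case time polynomial in $L$, $|\Sigma|$, $|S|$, $\log n$ and $\kappa$.*

PROOF. Let $\lambda=\kappa+2+\lceil\log_2(LN)\rceil$, and invoke Theorem 1 with $\kappa+2$ throughout.

We begin with r-contiguous detectors. The set $D(S)$ is accepted by a deterministic acyclic automaton of polynomial size (cf. [5, 22]). Its state is the current position, together with the longest suffix of the input read so far that some self string has at the same positions. It rejects when this suffix reaches length $r$. By dynamic programming we can count and uniformly sample $D(S)$, also under the condition that a given chunk is contained.

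*Case 1: $n\le2\lambda N$.* Take the strings of Theorem 1. By looking up every chunk of every self string, list the indices $j$ with $d_j\notin D(S)$. Replace each such $d_j$ by a uniform element of $D(S)$, drawn from cells reserved for $j$. This turns independent uniform strings into independent uniform elements of $D(S)$. To classify $m$, look up its chunks, discard the replaced strings, and test the replacements.

*Case 2: $n>2\lambda N$.* Let $p(c)$ be the fraction of $D(S)$ that contains the chunk $c$. Call $c$ *rare* if $np(c)<\lambda$. Except with probability $LNe^{-\lambda}\le2^{-\kappa-2}$, every chunk that is not rare occurs in a sampled detector.

The rare chunks can be listed. If $c$ is rare, then $p(c)<1/(2N)$, so more than half of the strings containing $c$ lie outside $D(S)$. Hence one of the at most $B=L|S|$ self chunks, say $c'$, occurs in more than a fraction $1/(2B)$ of these strings. Let $a$ be the number of positions of $c'$ outside $c$, which equals the number of positions of $c$ outside $c'$. Then the two chunks agree on their overlap, and $|\Sigma|^a<2B$. This leaves at most $2LB^2$ possibilities for $c$, and we compute $p(c)$ for each.

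Let $c_1,\dots,c_k$ be the rare chunks and $P=\sum_ip(c_i)$, so that $nP\le k\lambda$. If $P>1$, then $n$ is polynomial and we draw all detectors explicitly.

Otherwise we use the method of Karp and Luby [14]. In each of $n$ trials, select $i$ with probability $p(c_i)$, and do nothing with probability $1-P$. If $i$ is selected, draw a uniform element of $D(S)$ containing $c_i$, and keep it if it contains none of $c_1,\dots,c_{i-1}$. A trial keeps each element of $D(S)$ that contains a rare chunk with probability exactly $1/|D(S)|$, as required.

The number of trials that select an index is binomial with mean at most $k\lambda$. We sample it with error at most $2^{-\kappa-2}$ by evaluating polynomially many of its probabilities numerically, and we perform only these trials. Every evaluation uses the same cells and thus keeps the same detectors. We label $m$ with $+$ if one of its chunks is not rare or occurs in a kept detector.

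For r-chunk detectors, let $M=|D(S)|\le LN$. Only polynomially many chunks are excluded, so the lexicographic numbering of $D(S)$ is efficiently computable in both directions. If $n>\lambda M$ or $M=1$, we use all of $D(S)$, with error at most $Me^{-\lambda}$. Otherwise we repeat the proof of Theorem 1 with groups of size $\lceil M/6\rceil$. A wiring is now just a bijection $\pi:[M]\to D(S)$, and two detectors touch if they are equal. □

**Corollary 1.** *One-way functions exist if and only if, for all instances of size polynomial in $\kappa$, a random key of $\kappa$ bits defines a polynomial-time classifier that is computationally indistinguishable from the sampled r-contiguous classifier.*

PROOF. One-way functions yield pseudorandom functions [8, 10], which can replace the table. Conversely, let $\Sigma=\{0,1\}$, $r=L=\kappa$, $S=\emptyset$ and $n=\lfloor2^L\ln2\rfloor$. By Poisson approximation, the labels of any $t$ distinct strings are within $O(t2^{-L})$ of independent fair bits. By symmetry, this also holds for adaptively chosen strings. The keyed classifier is therefore a pseudorandom function. □

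### 3.3 Window detectors of minimal treewidth

We now fix $L$, $r$ and $\mathcal W$, and let $\Sigma=\{0,1\}^b$ grow. Strings are then records of $L$ fields with $b$ bits each.

**Theorem 3.** *If $\mathcal W$ has treewidth $r-1$, then for all $S$ and all $n\le N$ the reporting classifier has a stateless implementation with error $2^{-\kappa}$ and time polynomial in $b$, $|S|$ and $\kappa$.*

PROOF. Take the window tree from (T1), and split each replacement of a field into $b$ replacements of single bits. Theorem 1 applies to the result over the binary alphabet. We continue as in Case 1 of Theorem 2, for which we need to sample from $D(S)$. If $|S||\mathcal W|\le N/2$, then each attempt of rejection sampling succeeds with probability at least $1/2$. Otherwise $|\Sigma|^L$ is polynomial in $|S|$, and we enumerate $D(S)$. □

## 4. INTRACTABLE DETECTOR TYPES

Our lower bounds count only probes. Both proofs reveal a small part of the table. They then show that almost all detectors that can be recovered consistently lie in a sparse set determined by this part. Random detectors do not concentrate in any such set.

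### 4.1 Heavy cells

The following way of revealing frequently probed cells goes back to Impagliazzo and Rudich [13] and Barak and Mahmoody [1]. Let $\mathcal T$ be a finite family of decision trees of depth at most $Q$ that read the table.

**Proposition 1.** *For every $w>0$, there is a deterministic adaptive procedure that reveals at most $|\mathcal T|Q/w$ cells in expectation, and whose transcript $H$ satisfies*

$$\sum_{T\in\mathcal T}\varphi_c(T)\le w,\qquad\text{where }\varphi_c(T)=\Pr[T\text{ probes }c\mid H],$$

*for every unrevealed cell $c$. At most $2^h$ transcripts have length at most $h$.*

PROOF. While some cell violates the bound, reveal the first such cell. Let the *load* of a cell be the number of trees that probe it. Each revealed cell has conditional expected load above $w$ when it is chosen, and all loads sum to at most $|\mathcal T|Q$. This bounds the expected number of steps. The transcripts are the leaves of a binary tree, which gives the last statement. □

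Once $H$ is fixed, all probabilities are conditional on $H$. The *run* of a tree is the sequence of unrevealed cells that it probes.

**Proposition 2.** *Suppose that a set $Z$ of further cells has been read adaptively, and condition on the outcome. For every tree $T$:*

1. *a given $c\in Z$ is the first cell of $Z$ that $T$ probes with probability at most $\varphi_c(T)$;*
2. *$T$ avoids $Z$ and outputs $d$ with probability at most $\Pr[T\text{ outputs }d\mid H]$.*

PROOF. Overwrite $Z$ with fresh bits. The new table is distributed as if only $H$ were known. The tree behaves identically on both tables until it addresses a cell of $Z$. □

We also use the following form of Chernoff's bound.

**(C)** A sum of independent indicators with mean at most $x/6$ reaches $x$ with probability at most $2^{-x}$.

### 4.2 Window detectors of larger treewidth

We return to the setting of Section 3.3, with asymptotics in $b$. Suppose we have a decision tree $T_{W,u}$ with outputs in $\Sigma^L$ for each $W\in\mathcal W$ and each *input* $u\in\Sigma^W$. A string $d$ is *agreed* if $T_{W,d_W}$ outputs $d$ for every $W\in\mathcal W$.

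**Proposition 3.** *Let $\mathcal W$ have treewidth at least $r$, and let $n=\lfloor N/b^3\rfloor$. There is an $\varepsilon>0$ such that the following holds for all trees of depth at most $2^{\varepsilon b}$. If $d_1,\dots,d_n$ are independent uniform strings, coupled with the table in any way, then with probability $1-o(1)$ fewer than $n/2$ of them are agreed.*

The idea is to order the positions by the time at which one tree learns their symbols. Property (T2) then yields $r+1$ symbols that are predicted by two disjoint sets of cells. Such double predictions are too rare to account for $n/2$ strings.

PROOF. Let $k=|\mathcal W|$ and $s=|\Sigma|$, and set

$$\varepsilon=\frac1{50(k+L)},\qquad Q=s^{\varepsilon},\qquad w=s^{2\varepsilon},\qquad\tau=s^{-5\varepsilon}.$$

Apply Proposition 1 to the $kN$ trees. It reveals at most $kNs^{-\varepsilon}=o(n)$ cells in expectation. So with probability $1-o(1)$ the transcript is *short*, meaning that its length is at most $n/20$. Fix a short transcript $H$ and a window $W_0$.

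For a set $Z$ of unrevealed cells, a position $v$ and a symbol $a$, let

$$\mu_Z(v,a)=\sum_{c\in Z}\ \sum_{W\ni v}\ \sum_{u:\,u_v=a}\varphi_c(T_{W,u}).$$

We say that $Z$ *names* $(v,a)$ if $\mu_Z(v,a)>\tau$. Every superset of $Z$ then names $(v,a)$ too. If $|Z|\le Q$, then $\sum_a\mu_Z(v,a)\le Qw$, so $Z$ names at most $s^{8\varepsilon}$ symbols per position.

A *pattern* is a string $y\in\Sigma^Y$ on a set $Y$ of $r+1$ positions. There are $O(Ns)$ patterns. We associate two events with each.

- $A_y$: for some $u$, either the run of $T_{W_0,u}$ names $(v,y_v)$ for all $v\in Y$, or its output extends $y$.
- $B_y$: either some tree outputs an extension of $y$, or there is a *linked* set of trees, belonging to distinct windows, whose inputs are compatible and together extend $y$.

Here a set of trees is linked if it is connected under the relation that two runs share a cell.

*Claim 1.* For large $b$, both $\sum_y\Pr[A_y]$ and $\sum_y\Pr[B_y]$ are at most $Ns^{1/5}$.

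*Proof.* Each of the $N$ trees of $W_0$ causes $A_y$ for $O(s^{8\varepsilon L})$ patterns.

For $B_y$, order a linked set so that every run after the first meets an earlier one. Given the earlier runs, which have at most $kQ$ cells, Proposition 2 bounds the expected number of trees whose runs meet them by $kQw$. The expected number of linked sets of at most $k$ trees is thus $O(N(Qw)^k)=O(Ns^{3\varepsilon k})$. Each such set, and each of the $kN$ outputs, accounts for $O(1)$ patterns. Since $8\varepsilon L$ and $3\varepsilon k$ are less than $1/5$, the claim follows.

Call $y$ *exceptional* if $\Pr[A_y]$ or $\Pr[B_y]$ exceeds $s^{-3/4}$. By Claim 1 there are at most $2Ns^{19/20}$ exceptional patterns. Hence the set $E_H$ of strings that extend one has density $o(1)$ in $\Sigma^L$.

Call $y$ *doubled* if there are two disjoint sets of unrevealed cells whose values force $A_y$ and $B_y$, respectively. By the van den Berg–Kesten–Reimer inequality [19], which holds for arbitrary events in a finite product space, this has probability at most $\Pr[A_y]\Pr[B_y]$. The expected number of doubled patterns that are not exceptional is therefore

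$$O(Ns\cdot s^{-3/2})=o(n). \tag{2}$$

Next, we say that $u\in\Sigma^{W_0}$ has a *coincidence* if there are

- a prefix $Z$ of the run of $T_{W_0,u}$,
- a pair $(v,a)$ that $Z$ does not name, and
- two trees whose inputs both have the symbol $a$ at position $v$,

such that the runs of both trees reach $Z$, and their parts before reaching $Z$ are disjoint.

*Claim 2.* The expected number of $u$ that have a coincidence is $o(n)$.

*Proof.* Fix $u$ and a prefix length, and condition on the prefix $Z$ and its values. Consider two trees $T,T'$. Apply Proposition 2 to $T$. Then apply it to $T'$, after also reading the run of $T$ up to $Z$. It follows that the two runs reach $Z$ disjointly with probability at most

$$\sum_{c\in Z}\varphi_c(T)\cdot\sum_{c\in Z}\varphi_c(T').$$

Summing over the pairs of trees for $(v,a)$ gives at most $\mu_Z(v,a)^2$. Summing this over the symbols $a$ not named at $v$ gives at most $\tau Qw$. There are $L$ positions and at most $Q$ nonempty prefixes. So $u$ has a coincidence with probability at most $L\tau Q^2w=Ls^{-\varepsilon}$, which proves the claim.

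*Claim 3.* If $d$ is agreed, then $d_{W_0}$ has a coincidence or $d$ extends a doubled pattern.

*Proof.* Let $c_1,\dots,c_\ell$ be the run of $T_{W_0,d_{W_0}}$. For each position $v$, let $t_v$ be the least $t$ for which $\{c_1,\dots,c_t\}$ names $(v,d_v)$. Let $t_v=\ell+1$ if there is no such $t$.

Order the positions by increasing $t_v$, breaking ties arbitrarily. Take the position $v$ given by (T2), and let $K$ be its component. Let $Y$ consist of $v$ and $r$ earlier neighbors of $K$. Put $y=d_Y$ and $Z=\{c_1,\dots,c_{t_v-1}\}$.

The values in $Z$ force $A_y$. If $t_v\le\ell$, they determine the address $c_{t_v}$, and $\{c_1,\dots,c_{t_v}\}$ names every symbol of $y$. If $t_v=\ell+1$, they determine the output $d$.

Now consider the trees $T_{W,d_W}$ for the windows $W$ that meet $K$. These windows cover $Y$. If one of the runs avoids $Z$, then it forces $B_y$ through its output $d$, and $y$ is doubled.

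Otherwise, cut each of these runs just before its first cell in $Z$. For $v'\in K$ we have $t_{v'}\ge t_v$, so $Z$ does not name $(v',d_{v'})$. Suppose that $d_{W_0}$ has no coincidence. Then, whenever two of the windows share a position of $K$, their cut runs share a cell. As $K$ is connected in the window graph, the cut runs link all these trees. They thus force $B_y$ without using $Z$, and again $y$ is doubled. This proves the claim.

We now count. By (2), Claim 2 and Markov's inequality, the table has the following property with probability $1-o(1)$: its transcript is short, and the non-exceptional doubled patterns and the inputs with a coincidence number at most $n/10$ together.

With probability $1-o(1)$, the strings $d_j$ have two properties as well. First, for every short transcript $H$, at most $n/10$ of them lie in $E_H$. By (C), this fails with probability at most $2^{n/20}2^{-n/10}$. Second, at most $n/10$ of them coincide with another one on some $r$ positions, since each does so with probability $O(n/N)=o(1)$.

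Under any coupling, all these properties hold together with probability $1-o(1)$. Discard the at most $n/5$ strings just described. Claim 3 maps the remaining agreed strings injectively to non-exceptional doubled patterns and inputs with a coincidence. So at most $3n/10$ of the $d_j$ are agreed. □

This gives the converse of Theorem 3.

**Theorem 4.** *If $\mathcal W$ has treewidth at least $r$, then there is an $\varepsilon>0$ such that, for $S=\emptyset$ and $n=\lfloor N/b^3\rfloor$, every stateless implementation of the reporting classifier with at most $2^{\varepsilon b}$ probes has error $1-o(1)$.*

PROOF. Let $T_{W,u}$ run the implementation on $u$ padded with zeros. It outputs the first reported detector $d$ with $d_W=u$, or a default string if there is none.

If the error is $\eta$, we can couple the table with $d_1,\dots,d_n$ so that the implemented and the true classifier are equal with probability $1-\eta$. When they are equal, every $d_j$ that shares no window value with another detector is agreed. With probability $1-o(1)$ there are more than $n/2$ such detectors. Proposition 3 yields $1-\eta=o(1)$. □

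When the windows slide bit by bit, the labels alone reveal the detectors.

**Corollary 2.** *Fix integers $2\le r<L$, and consider circular $rb$-contiguous detectors on $\{0,1\}^{Lb}$. For $S=\emptyset$ and $n=\lfloor2^{rb}/b^3\rfloor$, every stateless implementation of the sampled classifier with error at most $0.99$ needs $2^{\Omega(b)}$ probes.*

PROOF. Group the bits into $L$ fields, and let $\mathcal W$ consist of the cyclic intervals of $r$ fields. The window graph has minimum degree $\min(L-1,2r-2)\ge r$, so its treewidth is at least $r$.

Write $\ell=Lb$ and $\rho=rb$, and read bit positions modulo $\ell$. Suppose we know bits $i,\dots,i+\rho-1$ of a detector $d$. Form the test string that differs from $d$ at $i$, equals $d$ on $i+1,\dots,i+\rho-1$, and is zero elsewhere. If $d$ has no $\rho$ cyclically consecutive zeros, then it matches this string exactly when its bit $i+\rho$ is zero.

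Let $T_{W,u}$ complete $u$ bit by bit from the labels of such test strings. Each detector has $\ell$ test strings, and some other detector matches a given one with probability at most $n\ell/N$. With the true labels, $d_j$ is therefore recovered from all its windows except with probability $\ell/N+n\ell^2/N=o(1)$. An implementation with $q$ probes gives trees of depth at most $\ell q$, and we conclude as in Theorem 4. □

### 4.3 The r-distributed and Boolean detectors

For the remaining types, a few labels already expose an implementation. We follow Garg, Gunn and Wang [7], who combined heavy queries with hypercontractivity to exclude pseudorandom codes relative to a random oracle. Our setting has no encoder, so the test must first extract detectors from the labels.

**Theorem 5.** *Let $\Sigma=\{0,1\}$ and $S=\emptyset$, and let $L$ be a multiple of 4. Consider r-distributed detectors with $r=3L/4$, monomials, or monotone monomials. There is an $n$ such that every stateless implementation with $1\le q\le2^{L/70}$ probes is distinguished from the sampled classifier, with advantage $1-o(1)$, by a test that reads $(qL)^{O(1)}$ labels.*

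The test depends on the implementation and may use unbounded time. It does not see the table.

PROOF. Let $\Omega$ be the set of all detectors. Table 1 defines a biregular graph between a set $U\subseteq\Omega$ and a set $V$ of strings. Let $\Delta$ be the degree of the strings. The *flips* of a string are the $L$ strings at Hamming distance one from it.

| Type | $U$ | $V$ | Edge | $\Delta$ |
|---|---|---|---|---|
| r-distributed | all detectors | all strings | distance $L/4$ | $\binom{L}{L/4}$ |
| monomial | satisfiable, $L/2$ literals | all strings | match | $\binom{L}{L/2}$ |
| monotone | $L/4$ variables | weight $L/2$ | match | $\binom{L/2}{L/4}$ |

**Table 1: The graphs used for Theorem 5.**

Standard binomial estimates give $|U|/\Delta\ge2^{0.18L}$ for large $L$. They also show that each flip of a string in $V$ is matched by at most $2L\Delta$ detectors. Set $n=\lfloor|\Omega|/(L^3\Delta)\rfloor$. For large $L$, the expected number of sampled detectors in $U$ is $\nu=n|U|/|\Omega|\ge2^{L/6}$.

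*Claim 1.* Let $f:V\to[0,1]$, and let $\bar f(d)$ be the average of $f$ over the neighbors of $d\in U$. Then $\mathbb E_U[\bar f^{\,2}]\le(L+1)^4(\mathbb E_Vf)^{4/3}$.

*Proof.* Let $m$ be uniform in $\{0,1\}^L$. In the first case, obtain $d$ by flipping each bit with probability $1/4$. In the other two, keep each literal, or each positive literal, that is true in $m$ with probability $1/2$. The pair $(d,m)$ is an edge with probability at least $(L+1)^{-2}$, and it is then a uniform edge. Each element of $U$ has probability at most $1/|U|$.

Draw $m'$ independently from the distribution of $m$ given $d$, and extend $f$ by zero. The preceding observations give $\mathbb E_U[\bar f^{\,2}]\le(L+1)^4\,\mathbb E[f(m)f(m')]$.

The pairs $(m_i,m'_i)$ are independent pairs of fair bits with correlation $\rho=1/4$, $1/2$ and $1/3$, respectively. Hypercontractivity [18] gives $\mathbb E[f(m)f(m')]\le\|f\|_{1+\rho}^2\le(\mathbb Ef)^{4/3}$. Since $\mathbb Ef\le\mathbb E_Vf$, the claim follows.

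*The test.* A neighbor $d$ of $m$ is determined by the flips of $m$ that it matches. In the first case these are the flips at positions where $d$ and $m$ differ. In the other two they are the flips at variables absent from $d$. Let Decode$(m)$ return the neighbor of $m$ that matches exactly the positively labeled flips, and let it fail if there is none.

A *trial* picks a uniform $m\in V$ and computes $d=\text{Decode}(m)$. If this succeeds, it picks a uniform neighbor $m'$ of $d$. It *confirms* $d$ if $\text{Decode}(m')=d$.

For the implementation, Decode$(m)$ is a tree $T_m$ of depth at most $Q=qL$. Apply Proposition 1 with $w=\theta|V|$, where $\theta=Q^{-9}L^{-42}$. With probability at least $1-1/L$ the transcript is *short*, which now means that its length is at most $h=LQ/\theta=o(\nu)$.

For a short transcript $H$, let $f_c(m)=\varphi_c(T_m)$ for each unrevealed cell $c$. Let $\psi(d)$ be the average of $\Pr[T_m\text{ outputs }d\mid H]$ over the neighbors $m$ of $d$, and put

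$$\chi(d)=Q\max_c\bar f_c(d)+\psi(d).$$

We have $\mathbb E_U\psi\le1/\Delta$, $\mathbb E_Vf_c\le\theta$ and $\sum_c\mathbb E_Vf_c\le Q$. Claim 1 therefore yields

$$\mathbb E_U\chi\le Q\Big(\sum_c\mathbb E_U[\bar f_c^{\,2}]\Big)^{1/2}+\frac1\Delta\le(L+1)^2Q^{3/2}\theta^{1/6}+\frac1\Delta=O(L^{-5}).$$

So $E_H=\{d\in U:\chi(d)>L^{-4}\}$ has density $o(1)$ in $U$.

Let $\alpha=1/(4L^3)$. The test performs $t=\lceil8(h+L)/\alpha\rceil$ trials. It accepts if, for every short $H$, at least $\alpha t/2$ trials confirm a detector outside $E_H$.

*Claim 2.* The test accepts the implementation with probability $o(1)$.

*Proof.* Suppose that the actual transcript $H$ is short. Given $m$ and a run of $T_m$ with output $d$, Proposition 2 shows that $d$ is confirmed with probability at most $\chi(d)$. The expected number of trials that confirm a detector outside $E_H$ is thus at most $tL^{-4}=o(\alpha t)$. Markov's inequality gives the claim.

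*Claim 3.* The test accepts the sampled classifier with probability $1-o(1)$.

*Proof.* A neighbor $m$ of $d_j\in U$ *isolates* $j$ if no other sampled detector matches a flip of $m$. In that case $\text{Decode}(m)=d_j$. Every neighbor of $m$ matches some flip of $m$, so $m$ isolates at most one index.

Let $a_j$ be the fraction of the neighbors of $d_j$ that isolate $j$. Given $d_j$, the expectation of $1-a_j$ is at most $2L^2\Delta n/|\Omega|\le2/L$. Hence the following statements hold with probability $1-o(1)$:

- at least $0.9\nu$ detectors lie in $U$;
- $\sum_{j:\,d_j\in U}(1-a_j)\le0.1\nu$;
- for every short $H$, at most $0.1\nu$ detectors lie in $E_H$.

The last one follows from (C) and $h=o(\nu)$.

Fix such detectors and a short $H$. As $a_j^2\ge1-2(1-a_j)$, the sum of $a_j^2$ over the indices with $d_j\in U\setminus E_H$ is at least $\nu/2$. Each detector in $U$ is adjacent to a fraction $\Delta/|U|$ of $V$. So a trial confirms a detector outside $E_H$ with probability at least

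$$\frac{\Delta}{|U|}\cdot\frac\nu2=\frac{n\Delta}{2|\Omega|}\ge\alpha .$$

The trials are independent once the detectors are fixed. By Chernoff's bound and a union bound over $H$, the test rejects with probability at most $2^he^{-\alpha t/8}=o(1)$.

The test reads at most $2Lt=(qL)^{O(1)}$ labels, which completes the proof. □

## 5. CONCLUSIONS AND FUTURE WORK

We have decided, for each of the five detector types in [15], whether the sampled classifier has an efficient stateless implementation. It has one for r-chunk and r-contiguous detectors, and it has none for the other three. For reporting classifiers with a fixed window family, the boundary lies exactly at treewidth $r-1$. Efficient counting of detectors is thus not enough: whether a random detector set can be used without being stored also depends on how its windows overlap.

Several questions remain. Our lower bounds concern the random table model and particular values of $n$, at which a random string is flagged with inverse polynomial probability. They do not exclude keyed classifiers that deceive only efficient tests. For general window families, Theorem 4 requires that detectors be reported, and we do not know whether labels alone are ever easier. Finally, the proof of Proposition 3 treats the number of windows as a constant. It would be interesting to know whether, for arbitrary families over the binary alphabet, the number of probes is exponential in the excess of the treewidth over $r-1$.

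## 6. REFERENCES

[1] B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. In *Proc. of CRYPTO*, 2009.

[2] A. S. Biswas, R. Rubinfeld, and A. Yodpinyanee. Local access to huge random objects through partial sampling. In *Proc. of ITCS*, 2020.

[3] H. L. Bodlaender. A partial k-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*, 209:1–45, 1998.

[4] H. L. Bodlaender, F. V. Fomin, A. M. C. A. Koster, D. Kratsch, and D. M. Thilikos. On exact algorithms for treewidth. *ACM Transactions on Algorithms*, 9(1), 2012.

[5] M. Elberfeld and J. Textor. Negative selection algorithms on strings with efficient training and linear-time classification. *Theoretical Computer Science*, 412:534–542, 2011.

[6] S. Forrest, A. S. Perelson, L. Allen, and R. Cherukuri. Self-nonself discrimination in a computer. In *Proc. of the IEEE Symposium on Research in Security and Privacy*, 1994.

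[7] S. Garg, S. Gunn, and M. Wang. Black-box crypto is useless for pseudorandom codes. arXiv:2506.01854, 2025.

[8] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33:792–807, 1986.

[9] O. Goldreich, S. Goldwasser, and A. Nussboim. On the implementation of huge random objects. *SIAM Journal on Computing*, 39:2761–2822, 2010.

[10] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28:1364–1396, 1999.

[11] W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, 57:97–109, 1970.

[12] V. T. Hoang, B. Morris, and P. Rogaway. An enciphering scheme based on a card shuffle. In *Proc. of CRYPTO*, 2012. arXiv:1208.1176.

[13] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *Proc. of STOC*, 1989.

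[14] R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. In *Proc. of FOCS*, 1983.

[15] M. Liśkiewicz and J. Textor. Negative selection algorithms without generating detectors. In *Proc. of GECCO*, 2010.

[16] B. Morris, P. Rogaway, and T. Stegers. How to encipher messages on a small domain. In *Proc. of CRYPTO*, 2009.

[17] M. Naor and A. Nussboim. Implementing huge sparse random graphs. In *Proc. of APPROX-RANDOM*, 2007.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combinatorics, Probability and Computing*, 9:27–32, 2000.

[20] G. Schröder, I. M. N. Wortel, and J. Textor. Implementing immune repertoire models using weighted finite state machines. arXiv:2308.03637, 2023.

[21] J. Textor. Efficient negative selection algorithms by sampling and approximate counting. In *Proc. of PPSN*, 2012.

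[22] J. Textor, K. Dannenberg, and M. Liśkiewicz. A generic finite automata based approach to implementing lymphocyte repertoire models. In *Proc. of GECCO*, 2014.

[23] E. Viola. The complexity of distributions. *SIAM Journal on Computing*, 41:191–218, 2012.
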